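\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbU}{\mathbb U}
\newcommand{\calX}{\mathcal X}
\newcommand{\calK}{\mathcal K}
\newcommand{\bK}{\mathbf K}
\newcommand{\bk}{\mathbf k}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title[Proportional error bounds for kernel EDMD]{Proportional error bounds for kernel EDMD: A short proof, stability, and control}
\author{Claude}
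\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bold, Philipp, Schaller, and Worthmann showed that the error of kernel extended dynamic mode decomposition (kEDMD) is bounded by a multiple of $h^{k-1/2}$ times the distance to the data. Here, the state space is a bounded Lipschitz domain, the fill distance $h$ is small, $k$ is the degree of the Wendland kernel, and the dynamics is a sufficiently smooth, nondegenerate diffeomorphism of the domain into itself. Their proof imports a sampling inequality for fractional Sobolev spaces. We give a direct proof for all $k\ge1$, which uses one Taylor polynomial and an absorption step. It needs no norming sets, polynomial reproduction, or covering of the domain. The same estimate yields their error bound for control-affine systems with native-space coefficients and full-rank inputs, with a weaker dependence on the inverse kernel matrix. Under their assumptions on the Lyapunov function, we also recover the transfer of stability between system and surrogate.
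\end{abstract}

\maketitle

\section{Introduction}

Kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) approximates the Koopman operator of a nonlinear system from finitely many samples. For Wendland kernels, K\"ohne et al.~\cite{Koehne} bounded its error in the supremum norm. A bound of this type leads to practical stability only. To retain asymptotic stability, one wants the error to vanish linearly at the equilibrium. Such \emph{proportional} bounds are the main result of Bold, Philipp, Schaller, and Worthmann~\cite{BPSW}, who established them for autonomous systems (Theorem~3.7 there), extended them to control-affine systems (Theorem~4.2), and deduced stability results (Theorems~3.5 and~3.9, Proposition~4.6). For subsequent developments, see \cite{Schimperna,Schmitz,Straesser} and the tutorial~\cite{Tutorial}.

The difficult step in \cite{BPSW} is a bound on the gradient of the interpolation error, which is quoted from Wendland and Rieger~\cite{WR}. It belongs to the theory of sampling inequalities, see also \cite{ALT,Madych,NWW}. The proof in \cite{NWW,WR} covers the domain by star-shaped pieces, approximates by averaged Taylor polynomials in fractional Sobolev norms, and shows that the data in each piece form a norming set for polynomials. The alternative route via the power function~\cite[Chapter~11]{Wendland} avoids the covering, but constructs from norming sets a local polynomial reproduction for derivatives.

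The contribution of this note is a proof that dispenses with these constructions. Let $e$ be the interpolation error, $M$ its supremum norm, $L$ its Lipschitz constant, and $h$ the fill distance. Since $e$ vanishes on the data, and by Taylor's formula, respectively,
\[
 M\le hL\qquad\text{and}\qquad L\le \frac Ar\,M+A'r^{k-1/2}\|e\|_\bbH\quad\text{for all small }r>0 .
\]
The second inequality does not involve the data. Choosing $r=2Ah$ gives $L\le Ch^{k-1/2}\|e\|_\bbH$, and $|e(x)|\le L\dist(x,\calX)$ is the proportional bound. A version for small, nonzero values on the data covers regularization and control systems as well. We prove all the results of \cite{BPSW} listed above in this way, taking only textbook facts for granted.

The ingredients have a long history. The second inequality is an interpolation inequality of Landau--Kolmogorov or Gagliardo--Nirenberg type, cf.~\cite{Nirenberg}. Absorbing a gradient term is also how norming sets are obtained from Markov's inequality, see \cite{JSW} and \cite[Chapter~3]{Wendland}. The simplification is to absorb the Lipschitz constant of the error itself, so that polynomials are never sampled. Only this route is our contribution: the resulting Lemma~\ref{lem:key} is a supremum-norm variant of known sampling inequalities, and we do not treat their $L^p$ versions. Further borrowed ideas are credited where they occur.

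Section~\ref{sec:koopman} contains the proportional bound and its proof. Stability is treated in Section~\ref{sec:stability} and control systems in Section~\ref{sec:control}. We conclude in Section~\ref{sec:conclusions}.

\smallskip\noindent
{\bf Notation.} The symbol $\|\cdot\|$ stands for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $B_r(x)$ for a closed ball. We write $[1:d]=\{1,\dots,d\}$. For a function $e$ on $\Omega$, we set $\Lip(e)=\sup_{x\ne y}|e(x)-e(y)|/\|x-y\|$. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ of comparison functions are those of \cite[Chapter~2]{GP}.

\section{Kernel EDMD and proportional error bounds}\label{sec:koopman}

Let $\Omega\subset\R^n$ be a bounded open domain with Lipschitz boundary \cite[\S4.9]{AF}. We fix an integer $k\ge1$ and set $\sigma=\frac{n+1}2+k$ and $\nu=\lceil\sigma\rceil$. For the system $x^+=F(x)$, we adopt the hypotheses of \cite{BPSW}:
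\begin{enumerate}
\item[(A)] $F\in C_b^\nu(\Omega;\R^n)$ is a diffeomorphism onto $F(\Omega)\subset\Omega$, and we have $\inf_\Omega|\det DF|>0$.
\end{enumerate}
The Koopman operator is $\calK\psi=\psi\circ F$.

\subsection{Kernel EDMD and standard facts}

Let $\Phi=\Phi_{n,k}$ be the Wendland function of smoothness degree $k$, and let $\bbH$ be the reproducing kernel Hilbert space of $\Phi(x-y)$ on $\Omega$. For a set $\calX=\{x_1,\dots,x_d\}\subset\Omega$ of distinct points, define
\[
 h=\sup_{x\in\Omega}\dist(x,\calX),\qquad \bK=(\Phi(x_i-x_j))_{i,j=1}^d,\qquad \bk=(\Phi(\cdot-x_i))_{i=1}^d .
\]
The interpolant of $w\in\R^d$ is $I_\calX w=w^\top\bK^{-1}\bk$. By the reproducing property, $\|I_\calX w\|_\bbH^2=w^\top\bK^{-1}w$. Moreover, with $\psi_\calX=(\psi(x_i))_{i=1}^d$, the map $P_\calX\psi=I_\calX\psi_\calX$ is the orthogonal projection in $\bbH$ onto the span $V_\calX$ of the entries of $\bk$. The kEDMD approximant is $\wh\calK=P_\calX\calK$. For inexact data, we need the quantity
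\[
 \mu=\max_{v\in\{\pm1\}^d}\|I_\calX v\|_\bbH=\max_{v\in\{\pm1\}^d}(v^\top\bK^{-1}v)^{1/2}.
\]

We use three standard facts, none of which involves $\calX$.
\begin{enumerate}
\item[(S1)] $\bbH$ consists of the restrictions to $\Omega$ of the functions in $H^\sigma(\R^n)$, and $\|\psi\|_\bbH$ is equivalent to the least $H^\sigma$-norm of an extension of $\psi$ \cite[Theorem~10.35 and Section~10.7]{Wendland}.
\item[(S2)] $H^\sigma(\R^n)$ embeds continuously into the space of $C_b^k$-functions whose $k$th derivatives are H\"older continuous with exponent $1/2$ \cite[Chapter~4, \S1]{Taylor}.\footnote{The H\"older estimate is the Cauchy--Schwarz inequality in the Fourier inversion formula, together with $\int_{\R^n}\min\{1,\|t\|^2\|\xi\|^2\}\|\xi\|^{-n-1}\,\mathrm d\xi=c_n\|t\|$.}
\item[(S3)] There are $\theta,r_0>0$ such that, for all $x\in\Omega$ and $r\in(0,r_0]$, the set $\Omega\cap B_r(x)$ contains a ball $B_{\theta r}(z)$. This follows by shrinking the cone in the interior cone condition \cite[\S4.11]{AF} towards its vertex.
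\end{enumerate}
By (S1) and (S2), every $e\in\bbH$ has $\Lip(e)<\infty$. Further, the Taylor polynomial $q$ of degree $k$ of $e$ at any $x\in\Omega$ satisfies
\begin{equation}\label{eq:taylor}
 |e(y)-q(y)|\le c_0\|e\|_\bbH\,\|y-x\|^{k+1/2}\qquad\forall\,y\in\Omega,
\end{equation}
where $c_0$ depends only on $n$ and $k$. As Taylor's formula is applied to an extension of $e$, the segment from $x$ to $y$ need not lie in $\Omega$.

\subsection{Proportional bounds on the approximation error}

The following theorem contains \cite[Theorem~3.7]{BPSW}, which is stated there with $k\ge2$ for even $n$.

\begin{theorem}[Proportional error bounds]\label{thm:main}
There are $C,h_0>0$, depending only on $\Omega$ and $k\ge1$, such that the following hold for every $\calX$ with $h\le h_0$, every $\psi\in\bbH$, and every $x\in\Omega$.
\begin{enumerate}
\item[(i)] If $w\in\R^d$ satisfies $\|w-\psi_\calX\|_\infty\le\delta$, then
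\[
 |\psi(x)-(I_\calX w)(x)|\le2\delta+Ch^{k-1/2}\dist(x,\calX)\big(\|\psi\|_\bbH+\mu\delta\big).
\]
In particular, $|\psi(x)-(P_\calX\psi)(x)|\le Ch^{k-1/2}\dist(x,\calX)\|\psi\|_\bbH$.
\item[(ii)] Under {\rm(A)}, $\calK$ is a bounded operator on $\bbH$, and
\[
 |(\calK\psi)(x)-(\wh\calK\psi)(x)|\le C\|\calK\|_{\bbH\to\bbH}\,h^{k-1/2}\dist(x,\calX)\|\psi\|_\bbH .
\]
\end{enumerate}
\end{theorem}

The proof rests on one lemma. The symbols $C$ and $h_0$ denote its constants throughout the paper.

\begin{lemma}\label{lem:key}
There are $C,h_0>0$, depending only on $\Omega$ and $k$, such that, whenever $h\le h_0$ and $e\in\bbH$ satisfies $|e|\le\delta$ on $\calX$,
\begin{align}
 \Lip(e)&\le\delta/h+Ch^{k-1/2}\|e\|_\bbH,\label{eq:lip}\\
 |e(x)|&\le2\delta+Ch^{k-1/2}\dist(x,\calX)\|e\|_\bbH\qquad\forall\,x\in\Omega.\label{eq:point}
\end{align}
\end{lemma}

\begin{proof}
Put $L=\Lip(e)<\infty$, $M=\sup_\Omega|e|$, and $T=c_0\|e\|_\bbH$. Comparing $x$ with a nearest data point gives
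\begin{equation}\label{eq:first}
 |e(x)|\le\delta+L\dist(x,\calX),\qquad\text{hence}\qquad M\le\delta+Lh .
\end{equation}

On the finite-dimensional space of polynomials of degree at most $k$, the supremum over $B_\theta(0)$ is a norm and thus dominates every seminorm. By translation and dilation, there is $A=A(n,k,\theta)\ge2$ such that all these polynomials satisfy
\begin{equation}\label{eq:poly}
 \sup_{B_{2r}(z)}\|\nabla q\|\le\frac Ar\sup_{B_{\theta r}(z)}|q|\qquad\forall\,z\in\R^n,\ r>0 .
\end{equation}
We claim that
\begin{equation}\label{eq:second}
 L\le\frac Ar\,M+(A+1)\,Tr^{k-1/2}\qquad\forall\,r\in(0,r_0].
\end{equation}
Let $x,y\in\Omega$ be distinct. If $\|y-x\|>r$, their difference quotient is at most $2M/r$. Otherwise, take $q$ from \eqref{eq:taylor} and $B_{\theta r}(z)\subset\Omega\cap B_r(x)$ from (S3). On this ball, $|q|\le M+Tr^{k+1/2}$. Since $x,y\in B_{2r}(z)$ and $q(x)=e(x)$, we obtain from \eqref{eq:poly} and \eqref{eq:taylor} that
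\[
 \frac{|e(y)-e(x)|}{\|y-x\|}\le\frac{|q(y)-q(x)|}{\|y-x\|}+\frac{|e(y)-q(y)|}{\|y-x\|}
 \le\frac Ar\big(M+Tr^{k+1/2}\big)+Tr^{k-1/2}.
\]
This proves \eqref{eq:second}.

Now let $h_0=r_0/(2A)$ and $r=2Ah$. Inserting \eqref{eq:first} into \eqref{eq:second} yields
\[
 L\le\frac\delta{2h}+\frac L2+(A+1)\,T(2Ah)^{k-1/2},
\]
which is \eqref{eq:lip} with $C=2c_0(A+1)(2A)^{k-1/2}$. Finally, \eqref{eq:point} follows from \eqref{eq:first}, \eqref{eq:lip}, and $\dist(x,\calX)\le h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i). The function
\[
 e=\psi-I_\calX w=(\psi-P_\calX\psi)+I_\calX(\psi_\calX-w)
\]
is bounded by $\delta$ on $\calX$. The first summand has norm at most $\|\psi\|_\bbH$, because $P_\calX$ is an orthogonal projection. The second has norm at most $\mu\delta$, because a convex function on $[-\delta,\delta]^d$ attains its maximum at a vertex. Now apply \eqref{eq:point}.

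(ii). It suffices to show that $\calK$ is bounded on $\bbH$, since then (i) applies to $\calK\psi$. This fact is due to \cite[Theorem~4.2]{Koehne}, and we recall the standard argument. For $g\in C_c^\infty(\R^n)$, the chain rule writes each derivative of $g\circ F$ of order at most $\nu$ as a combination of the functions $(D^\beta g)\circ F$, $|\beta|\le\nu$, with bounded coefficients independent of $g$. The substitution $y=F(x)$ gives
\[
 \|(D^\beta g)\circ F\|_{L^2(\Omega)}\le\big(\inf\nolimits_\Omega|\det DF|\big)^{-1/2}\|D^\beta g\|_{L^2(\R^n)} .
\]
Let $E$ be Stein's extension operator, which is bounded from $H^j(\Omega)$ to $H^j(\R^n)$ for every integer $j\ge0$ \cite[Theorem~5.24]{AF}. By density, $g\mapsto E(g\circ F)$ is bounded on $L^2(\R^n)$ and on $H^\nu(\R^n)$. It is therefore bounded on their interpolation space $H^\sigma(\R^n)$ \cite[Chapter~4, \S2]{Taylor}, and (S1) concludes the proof.
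\end{proof}

Regularization is covered by the same lemma, combined with the comparison argument of \cite{WR}. For $\lambda\ge0$, let $P_\calX^\lambda\psi$ be the minimizer of $\sum_{i=1}^d|\psi(x_i)-g(x_i)|^2+\lambda\|g\|_\bbH^2$ over $g\in V_\calX$.

\begin{corollary}\label{cor:reg}
For $h\le h_0$, $\lambda\ge0$, and $\psi\in\bbH$, the error $e=\psi-P_\calX^\lambda\psi$ satisfies
\[
 \sup_\Omega|e|\le2\big(\sqrt\lambda+Ch^{k+1/2}\big)\|\psi\|_\bbH,\qquad
 \Lip(e)\le\big(\sqrt\lambda/h+2Ch^{k-1/2}\big)\|\psi\|_\bbH .
\]
\end{corollary}

\begin{proof}
The competitor $g=P_\calX\psi$ shows that the minimum is at most $\lambda\|\psi\|_\bbH^2$. Thus, $|e|\le\sqrt\lambda\|\psi\|_\bbH$ on $\calX$ and $\|P_\calX^\lambda\psi\|_\bbH\le\|\psi\|_\bbH$, where for $\lambda=0$ we use $P_\calX^0=P_\calX$. Apply Lemma~\ref{lem:key} with $\|e\|_\bbH\le2\|\psi\|_\bbH$.
\end{proof}

Under (A), the first bound applied to $\calK\psi$ gives \cite[Theorem~2.4]{BPSW}.

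\subsection{Surrogate dynamics}

Assume (A) and $h\le h_0$. Let $\Psi\in\bbH^J$ have a left inverse $\Upsilon:\R^J\to\R^n$ with modulus of continuity $\omega_\Upsilon\in\mathcal K$. Then $F=\Upsilon\circ\calK\Psi$, and the surrogate is $\wh F=\Upsilon\circ\wh\calK\Psi$, where the operators act componentwise. Theorem~\ref{thm:main}(ii) gives \cite[Corollary~3.8]{BPSW}:
\[
 \|F(x)-\wh F(x)\|\le\omega_\Upsilon\big(C_1h^{k-1/2}\dist(x,\calX)\big),\qquad C_1=C\|\calK\|_{\bbH\to\bbH}\|\Psi\|_{\bbH^J}.
\]
From now on, as in the stability theorems of \cite{BPSW}, the first $n$ observables are the coordinates and $\Upsilon$ is the projection onto them. Then $\omega_\Upsilon(r)=r$, and so
\begin{equation}\label{eq:surrogate}
 \|F(x)-\wh F(x)\|\le C_1h^{k-1/2}\min\{h,\|x-x^*\|\}\qquad\forall\,x\in\Omega,\ x^*\in\calX .
\end{equation}
In particular, $F$ and $\wh F$ have the same equilibria in $\calX$.

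\section{Transfer of Lyapunov stability}\label{sec:stability}

We fix $x^*\in\Omega$ and abbreviate $\rho(x)=\|x-x^*\|$.

\begin{definition}\label{def:lyap}
Let $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\alpha_V,\omega_V\in\mathcal K$, and $c>0$. A \emph{Lyapunov function} with these parameters for a map $S:\Omega\to\R^n$ is a function $V:\Omega\to[0,\infty)$ with modulus of continuity $\omega_V$ such that $\alpha_1(\rho)\le V\le\alpha_2(\rho)$, the set $Y=\{V\le c\}$ is compact, and
\[
 S(x)\in\Omega,\qquad V(S(x))\le V(x)-\alpha_V(\rho(x))\qquad\forall\,x\in Y .
\]
\end{definition}

Let $Y$ be forward invariant under a map $\wt S$. The point $x^*$ is \emph{asymptotically stable} on $Y$ if there is $\beta\in\mathcal{KL}$ with $\rho(\wt S^j(x))\le\beta(\rho(x),j)$ for all $x\in Y$ and $j\ge0$. For a forward invariant set $P$ with $x^*\in P\subset Y$, it is \emph{$P$-practically asymptotically stable} if this inequality holds whenever $\wt S^j(x)\notin P$. By Lyapunov's theorem \cite[Theorems~2.19 and~2.20]{GP}, these properties hold if $\alpha_1(\rho)\le V\le\alpha_2(\rho)$ and, for some $\alpha\in\mathcal K$, we have $V\circ\wt S\le V-\alpha(\rho)$ on $Y$ or on $Y\setminus P$, respectively.

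Asymptotic stability is transferred in \cite{BPSW} under either of the following conditions.
\begin{enumerate}
\item[(a)] There is $t>0$ with $\limsup_{r\searrow0}\omega_V(tr)/\alpha_V(r)<1$.\footnote{This is the general form of the compatibility condition, given in a footnote to \cite[Theorem~3.9]{BPSW}. For the power-type functions considered there, it is equivalent to $\limsup_{r\searrow0}\omega_V(r)/\alpha_V(r)<\infty$.}
\item[(b)] $V=\rho^p$ and $\alpha_V(r)=c_Vr^p$ for some integer $p\ge1$ and some $c_V>0$.
\end{enumerate}
The next statement comprises \cite[Theorems~3.5 and~3.9]{BPSW}.

\begin{theorem}[Practical and asymptotic stability]\label{thm:stab}
Assume {\rm(A)}, and let $x^*\in\calX$ be an equilibrium of $F$. Let $(S,\wt S)$ be $(F,\wh F)$ or $(\wh F,F)$, and let $V$ be a Lyapunov function for $S$. In the second case, $V$ may depend on $\calX$, but its parameters may not. Then:
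\begin{enumerate}
\item[(i)] For every $\tau>0$ and all sufficiently small $h$, the point $x^*$ is $P$-practically asymptotically stable on $Y$ for $\wt S$, with some $P\subset B_\tau(x^*)$.
\item[(ii)] If {\rm(a)} or {\rm(b)} holds, then, for all sufficiently small $h$, the point $x^*$ is asymptotically stable on $Y$ for $\wt S$.
\end{enumerate}
\end{theorem}

We isolate the perturbation argument, which is the usual one from input-to-state stability, cf.~\cite{JW}. It requires no Lipschitz bound on the surrogate.

\begin{lemma}\label{lem:perturb}
Let $V$ be a Lyapunov function for a map $S$, and let $\wt S:Y\to\Omega$.
\begin{enumerate}
\item[(i)] For every $\tau>0$, there is $\eta>0$ such that $\|\wt S-S\|\le\eta$ on $Y$ implies the conclusion of Theorem~\ref{thm:stab}{\rm(i)}.
\item[(ii)] Under {\rm(a)} or {\rm(b)}, there is $\eta>0$ such that $\|\wt S-S\|\le\eta\rho$ on $Y$ implies the conclusion of Theorem~\ref{thm:stab}{\rm(ii)}.
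\end{enumerate}
The number $\eta$ depends only on the parameters of $V$, on $\diam\Omega$, and, in {\rm(i)}, on $\tau$.
\end{lemma}

\begin{proof}
For $x\in Y$, we have
\begin{equation}\label{eq:decrease}
 V(\wt S(x))\le V(x)-\alpha_V(\rho(x))+\omega_V(\|\wt S(x)-S(x)\|).
\end{equation}

(i). Put $b=\min\{c,\alpha_1(\tau)\}$ and $P=\{V\le b\}\subset Y\cap B_\tau(x^*)$. Choose $\eta$ with
\[
 \omega_V(\eta)\le\tfrac12\min\big\{b,\ \alpha_V(\alpha_2^{-1}(b/2))\big\}.
\]
If $V(x)\ge b/2$, then $\rho(x)\ge\alpha_2^{-1}(b/2)$, and \eqref{eq:decrease} gives $V(\wt S(x))\le V(x)-\frac12\alpha_V(\rho(x))$. If $V(x)<b/2$, it gives $V(\wt S(x))\le b$. Hence, $P$ and $Y$ are forward invariant, and the required decrease holds on $Y\setminus P$.

(ii). Under (a), there are $s\in(0,1)$ and $r_1>0$ with $\omega_V(tr)\le s\alpha_V(r)$ for $r\le r_1$. Choose $\eta\le t$ with $\omega_V(\eta\diam\Omega)\le s\alpha_V(r_1)$. Then $\omega_V(\eta r)\le s\alpha_V(r)$ for all $r\le\diam\Omega$. By \eqref{eq:decrease}, $V\circ\wt S\le V-(1-s)\alpha_V(\rho)$ on $Y$, which also makes $Y$ forward invariant.

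Under (b), the decrease condition forces $c_V\le1$ and reads $\rho\circ S\le\gamma\rho$ with $\gamma=(1-c_V)^{1/p}<1$. For $\eta=(1-\gamma)/2$, the triangle inequality gives $\rho\circ\wt S\le\frac{1+\gamma}2\rho$ on $Y$. Thus, $Y$ is forward invariant and $x^*$ is exponentially stable on $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
By \eqref{eq:surrogate}, both error conditions of Lemma~\ref{lem:perturb} hold for small $h$. It remains to check $\wt S(Y)\subset\Omega$. For $\wt S=F$, this is part of (A). For $\wt S=\wh F$, the set $Y$ is a fixed compact subset of $\Omega$ containing $F(Y)$, so it suffices that $C_1h^{k+1/2}<\dist(Y,\R^n\setminus\Omega)$.
\end{proof}

\section{Approximants for control-affine systems}\label{sec:control}

We turn to the system
\[
 x^+=f(x,u)=g_0(x)+G(x)u=H(x)\begin{bmatrix}1\\u\end{bmatrix},\qquad H=[\,g_0\ \ G\,],
\]
with $x\in\Omega$ and controls in a bounded set $\bbU\subset\R^m$. Assumption (A) is not needed here. We suppose that all entries $H_{ij}$ belong to $\bbH$, write $L_g$ and $L_G$ for Lipschitz constants of $g_0$ and $G$ on $\Omega$, and set
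\[
 R=\sup_{u\in\bbU}\|u\|_\infty,\qquad \|H\|_*=\max_{i,j}\|H_{ij}\|_\bbH .
\]

\subsection{Clustered samples and error bounds}

The surrogate of \cite[Algorithm~1]{BPSW} is built in two steps. First, each $x_\ell\in\calX$ is assigned $N\ge m+1$ samples $(x_{\ell,s},u_{\ell,s})\in\Omega\times\bbU$ with successors $x^+_{\ell,s}=f(x_{\ell,s},u_{\ell,s})$. The cluster size is $\varepsilon=\max_{\ell,s}\|x_{\ell,s}-x_\ell\|$. With
\[
 U_\ell=\begin{bmatrix}1&\cdots&1\\u_{\ell,1}&\cdots&u_{\ell,N}\end{bmatrix},\qquad
 X_\ell^+=\begin{bmatrix}x^+_{\ell,1}&\cdots&x^+_{\ell,N}\end{bmatrix},
\]
the least-squares estimate of $H(x_\ell)$ is $H_\ell^*=X_\ell^+U_\ell^\dagger$. Second, these estimates are interpolated entrywise:
\[
 \wh H_{ij}=I_\calX\big((H_\ell^*)_{ij}\big)_{\ell=1}^d,\qquad \wh f(x,u)=\wh H(x)\begin{bmatrix}1\\u\end{bmatrix}.
\]

\begin{theorem}\label{thm:control}
Let $k\ge1$ and $h\le h_0$, and let every $U_\ell$ have rank $m+1$. Set
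\[
 \delta=\sqrt{mN}\,(L_g+L_GR)\,\varepsilon\max_{\ell\in[1:d]}\|U_\ell^\dagger\| .
\]
Then, for all $x\in\Omega$ and $u\in\R^m$,
\begin{equation}\label{eq:control}
 \|f(x,u)-\wh f(x,u)\|_\infty\le\Big[2\delta+Ch^{k-1/2}\dist(x,\calX)\big(\|H\|_*+\mu\delta\big)\Big](1+\|u\|_1).
\end{equation}
In particular, the left-hand side is at most $C'D(x)(1+\|u\|_1)$, where $C'$ depends only on $\Omega$, $k$, and $m$, and
\[
 D(x)=\sqrt{2N}\max_\ell\|U_\ell^\dagger\|\,(L_g+L_GR)\,\Phi(0)^{1/2}\mu\,\varepsilon+h^{k-1/2}\dist(x,\calX)\|H\|_* .
\]
\end{theorem}

\begin{proof}
The regression error is estimated as in \cite[Proposition~2.1]{Schmitz}. Since $U_\ell U_\ell^\dagger=I$, we have $H_\ell^*-H(x_\ell)=E_\ell U_\ell^\dagger$ with $E_\ell=X_\ell^+-H(x_\ell)U_\ell$. The $s$th column of $E_\ell$ is $f(x_{\ell,s},u_{\ell,s})-f(x_\ell,u_{\ell,s})$ and has norm at most $(L_g+\sqrt m\,L_GR)\varepsilon$. Therefore, each entry of $H_\ell^*-H(x_\ell)$ is bounded in modulus by $\|E_\ell\|_F\|U_\ell^\dagger\|\le\delta$. By Theorem~\ref{thm:main}(i), the bracket in \eqref{eq:control} bounds each $|H_{ij}(x)-\wh H_{ij}(x)|$, and \eqref{eq:control} follows.

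For the last assertion, observe that the first summand of $D(x)$ equals $\sqrt{2/m}\,\Phi(0)^{1/2}\mu\delta$. The function $I_\calX(1,\dots,1)$ has norm at most $\mu$ and value $1$ at $x_1$, so $1\le\Phi(0)^{1/2}\mu$ by the reproducing property. Hence, the terms of the bracket that contain $\delta$ sum to at most $(2\Phi(0)^{1/2}+Ch_0^{k+1/2})\mu\delta$.
\end{proof}

The bound by $C'D(x)(1+\|u\|_1)$ is \cite[Theorem~4.2]{BPSW}, and the case $\varepsilon=0$ is \cite[Corollary~4.4]{BPSW}.

\begin{remark}
In $D(x)$, the regression error $\delta$ is amplified by $\mu$, which is large if $\bK$ has a small eigenvalue. In \eqref{eq:control}, the amplification is at most $2+Ch^{k+1/2}\mu$. The idea of applying a sampling inequality to the interpolant of bounded data is due to De Marchi and Schaback~\cite{DS}.
\end{remark}

\subsection{Stabilizing feedback}

For a feedback $\kappa:\Omega\to\R^m$, put $F_{\rm cl}(x)=f(x,\kappa(x))$ and $\wh F_{\rm cl}(x)=\wh f(x,\kappa(x))$. We obtain \cite[Proposition~4.6]{BPSW} in both directions. Two conditions that are implicit there are spelled out: the feedback is bounded, and the successor states lie in the domain of $V$.

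\begin{proposition}\label{prop:feedback}
In the setting of Theorem~\ref{thm:control}, let $x^*\in\calX$, and let $(S,\wt S)$ be $(\wh F_{\rm cl},F_{\rm cl})$ or $(F_{\rm cl},\wh F_{\rm cl})$. Let $V$ be a Lyapunov function for $S$ such that $\wt S(Y)\subset\Omega$ and $\|\kappa\|_1\le R_\kappa$ on $Y$. Suppose that $R_\kappa$ and the parameters of $V$ do not depend on the samples.
\begin{enumerate}
\item[(i)] For every $\tau>0$, if $h$ and $\delta(1+h^{k+1/2}\mu)$ are sufficiently small, then $x^*$ is $P$-practically asymptotically stable on $Y$ for $\wt S$, with some $P\subset B_\tau(x^*)$.
\item[(ii)] If $\varepsilon=0$, {\rm(a)} or {\rm(b)} holds, and $h$ is sufficiently small, then $x^*$ is asymptotically stable on $Y$ for $\wt S$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:control}, we have on $Y$ that
\[
 \|\wt S-S\|\le\sqrt n\,(1+R_\kappa)\Big[\delta\big(2+Ch^{k+1/2}\mu\big)+C\|H\|_*h^{k-1/2}\min\{h,\rho\}\Big].
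\]
Moreover, $\varepsilon=0$ implies $\delta=0$. Both claims now follow from Lemma~\ref{lem:perturb}.
\end{proof}

If $\kappa$ is a fixed continuous map and $Y$ stays in a fixed compact subset of $\Omega$, both of the added conditions hold automatically for small errors, since $S(Y)\subset Y$. Such a compact set exists after lowering $c$, because $Y\subset B_{\alpha_1^{-1}(c)}(x^*)$.

\section{Conclusions}\label{sec:conclusions}

For Wendland kernels of degree $k\ge1$ on bounded Lipschitz domains, the proportional error bounds of \cite{BPSW} follow from two elementary inequalities between the supremum norm and the Lipschitz constant of the error. The data enter only through a comparison with the nearest data point. Allowing for inexact values in this comparison yields the bounds for regularization and for clustered control data, and a single perturbation lemma then gives the stability results under the stated Lyapunov conditions.

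\end{document}
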